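# The Latent Dimension of $k$-ary Pooling for High-Dimensional Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many models for point clouds sum a learned encoding of all $k$-tuples of input points and then decode the result. How large must the latent dimension be for such a model to be universal on $n$ points in $\mathbb R^d$? For $k=1$ the answer has order $nd$. The question was left open for $k\ge2$. We first show that the latent dimension must be at least $d(n-k)/(2^{k+1}-2)$. This determines the latent dimension of Janossy pooling as $\Theta(nd)$ for every fixed arity. We then study the dependence on $k$ for *indexed* pooling, where the encoder also sees the positions of the points in the input. For sufficiently large $d$, we construct universal models of latent dimension at most $32\,nd/2^k$. For $n\ge2k$ and large $d$, the optimal latent dimension of indexed pooling is therefore $\Theta(nd/2^k)$, with absolute constants.

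## 1 Introduction

Models for sets and point clouds usually compress their input by pooling. Deep Sets (Zaheer et al., 2017) sums an encoding of each point. More generally, $k$-ary *Janossy pooling* (Murphy et al., 2019) sums an encoding of each $k$-tuple of points. The decoder sees only this sum, so the dimension of the sum limits what the model can express.

For $n$ scalar inputs, Wagstaff et al. (2022) show that Deep Sets needs latent dimension $n$ to be a universal approximator. At the other extreme, $k=n$, one dimension suffices. They ask what happens for intermediate arities and for points of higher dimension. A dimension count does not answer this question. The encoder may depend on the target function, and it need not distinguish inputs on which the target agrees.

In this work, we answer the question for every fixed arity, up to a factor that depends on neither $n$ nor $d$. We consider both the usual *shared* encoder and the *indexed* encoder of Syed et al. (2026), which may differ between tuples of positions. For indexed encoders and high-dimensional points, we also determine the dependence on $k$. Table 1 summarizes the bounds, with
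$$d_0(n,k):=(2^kn^4)^{2\lceil\log_2n\rceil+1}.$$

| Encoder | Range | Lower bound | Upper bound |
|---|---|---|---|
| Shared | $k<n$ | $d(n-k)/(2^{k+1}-2)$ (Theorem 4) | $2nd+1$ (Amir et al., 2023) |
| Indexed | $k<n$ | $d(n-k)/(2^{k+1}-2)$ (Theorem 4) | $nd$ (identity map) |
| Indexed | $2k\le n$, $d\ge d_0$ | $nd/2^{k+2}$ (Theorem 4) | $32\,nd/2^k$ (Theorem 11) |

*Table 1: The latent dimension needed for universal approximation.*

Three consequences are worth noting. First, pairwise encoders do not remove the bottleneck of Deep Sets: they still need $d(n-2)/6$ dimensions. Second, in the range of the last row, each additional unit of arity halves the optimal dimension, up to an overall constant. Finally, a universal indexed model can use far fewer than the $nd$ dimensions that any injective continuous encoding needs.

Section 2 discusses earlier results and Section 3 fixes notation. Section 4 gives the lower bound. Sections 5 and 6 develop two tools, which Section 7 combines into the upper bound. Section 8 lists what remains open. The longer proofs are collected in Appendix A.

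## 2 Related Work

Wagstaff et al. (2022) prove their lower bound by finding, through a topological argument, two inputs with the same pooled vector. Their Section 6.1.4 poses the questions studied here. In the other direction, Amir et al. (2023) show that there is a continuous $\phi:\mathbb R^d\to\mathbb R^{2nd+1}$ for which $\sum_i\phi(x_i)$ is injective on multisets of $n$ points. This gives an upper bound for every arity.

The closest work is that of Syed et al. (2026). They introduce the indexed class, show that lower bounds for it transfer to Janossy pooling, and prove lower bounds for all $k<n$. We follow them in working with the indexed class. To the best of our knowledge, their bounds are the strongest available. They have the optimal order for $k=1$, but grow like $(nd)^{1/k}$ for fixed $k\ge2$.

Several of our tools are classical. The characteristic class computation in Lemma 3 is the standard one for hyperplane equipartitions (Ramos, 1996; Mani-Levitska et al., 2006). Polynomial multiplication is a familiar nonsingular multilinear map (Hopf, 1941). Covers by shifted grids, with cells encoded by real numbers, come from the superposition theorems of Kolmogorov (1957) and Ostrand (1965). We also use geometric weights to simulate decision lists (cf. Beigel, 1994), and binary search with common prefixes (Manber and Myers, 1993).

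Our bounds have a discrete analogue in number-on-the-forehead communication. The lower bounds of Babai et al. (1992) decay exponentially in the number of players, and Grolmusz (1994) shows that such decay is real for the generalized inner product. Those results count bits for particular functions. Here the messages are real numbers of unlimited precision, and the upper bound holds for every continuous target.

## 3 Notation

We write $I=[0,1]$, $[n]=\{1,\dots,n\}$ and $\mathcal X=(I^d)^n$. An input $\mathbf x=(x_1,\dots,x_n)\in\mathcal X$ consists of $n$ *points*, with scalar coordinates $x_{i,e}$. Distances and diameters use the maximum norm unless stated otherwise.

A function on $\mathcal X$ has *order $k$* if it is a finite sum of continuous functions that each depend on at most $k$ points. We denote the space of these functions by $V_k$. A product of functions of orders $a$ and $b$ has order $a+b$. We use the same terminology for functions of words, with letters in place of points.

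**Definition 1 (Latent dimension).** The number $N_{\rm ind}(n,d,k)$ is the least $N$ such that the functions $\rho\circ\Phi$, with $\Phi\in V_k^N$ and $\rho\in C(\mathbb R^N)$, are uniformly dense in $C(\mathcal X)$. The number $N_{\rm sh}(n,d,k)$ is the least $N$ such that the functions
$$\rho\Big(\sum_{i_1,\dots,i_k\text{ distinct}}\phi(x_{i_1},\dots,x_{i_k})\Big),$$
with continuous $\rho$ and continuous $\mathbb R^N$-valued $\phi$, are uniformly dense among the continuous permutation-invariant functions.

Every shared encoder lies in $V_k^N$. Conversely, indexed pooling is shared pooling applied to the tagged points $(i,x_i)$. In both models, $\phi$ and $\rho$ may be replaced by neural networks that approximate them.

Let $K\subseteq\mathcal X$ be compact and let $f\in C(K)$. A continuous map $\Phi:K\to\mathbb R^N$ *$\varepsilon$-resolves* $f$ if $\Phi(\mathbf x)=\Phi(\mathbf x')$ implies $|f(\mathbf x)-f(\mathbf x')|<\varepsilon$. The next lemma allows us to ignore the decoder.

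**Lemma 2.** *If $\Phi$ $\varepsilon$-resolves $f$, then so does every continuous map sufficiently close to $\Phi$ on $K$. Moreover, there is a continuous $\rho$ with $|f-\rho\circ\Phi|<\varepsilon$ on $K$.*

## 4 Unavoidable Collisions

In this section, we construct two disjoint sets of inputs that no encoder of small dimension can separate.

### 4.1 Products of spheres

A sign vector $s\in\{\pm1\}^k$ acts on a product of $k$ Euclidean unit spheres by $sw=(s_1w_1,\dots,s_kw_k)$. We need the following extension of the Borsuk–Ulam theorem.

**Lemma 3.** *Let $N\ge1$, $m_i=2^{i-1}N$ and $W=S^{m_1}\times\dots\times S^{m_k}$. If $H:W\to\mathbb R^N$ is continuous and $\sum_sH(sw)=0$ for all $w\in W$, then $H$ has a zero.*

### 4.2 A convolution target

Divide the points into $k+1$ blocks, and describe the input by one vector per block, $(z,w_1,\dots,w_k)$. Each summand of a function $\Phi$ of order $k$ is independent of at least one block. Therefore
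$$\sum_{s_0,\dots,s_k\in\{\pm1\}}s_0\cdots s_k\;\Phi(s_0z,s_1w_1,\dots,s_kw_k)=0.\tag{1}$$
This is an instance of the minimality of the anchored decomposition (Kuo et al., 2010; Gevaert and Saeys, 2024).

Identify each $w_i$ with the coefficients of a polynomial, and let $*$ denote polynomial multiplication. A product of nonzero polynomials is nonzero, so
$$Z(w):=\frac{w_1*\dots*w_k}{\|w_1*\dots*w_k\|_2}$$
is continuous on $W$. It changes sign whenever a single $w_i$ does. We will show that some pair of inputs $(Z(w),w)$ and $(-Z(w),w)$ has the same encoding.

As an example, take $k=2$ and put $H(w)=\Phi(Z(w),w)-\Phi(-Z(w),w)$. The four values $H(\pm w_1,\pm w_2)$ together contain exactly the eight terms of (1), so they sum to zero. Lemma 3 then gives a collision. The cubic $\langle z,w_1*w_2\rangle$ has opposite signs at the two colliding inputs.

**Theorem 4 (Lower bound).** *Let $1\le k<n$ and $N<d(n-k)/(2^{k+1}-2)$. There is a permutation-invariant Lipschitz function $f:\mathcal X\to[-1,1]$ such that*
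$$\sup_{\mathcal X}|f-\rho\circ\Phi|\ge1$$
*for every $\Phi\in V_k^N$ and every function $\rho$.*

Below this dimension, no model has a smaller worst-case error on $f$ than the constant zero.

**Corollary 5.** *For every fixed $k$, both $N_{\rm sh}(n,d,k)$ and $N_{\rm ind}(n,d,k)$ are $\Theta(nd)$, uniformly over $n>k$ and $d\ge1$.*

*Proof.* The lower bounds follow from Theorem 4 and $n-k\ge n/(k+1)$. The upper bounds follow from Lemma 2, applied to the encoder of Amir et al. (2023) and to the identity map. ∎

## 5 Candidate Lists

We now turn to the upper bound. A single real number can record the grid cell that contains $\mathbf x$, but continuity forces this code to fail near the cell boundaries. We make these failures informative by letting the position of the grid depend on other points. A coordinate that lies near a grid line then indicates where those other points are.

**Definition 6 (List map).** Let $\Lambda$ assign a subset $\Lambda(u)\subseteq I^d$ to each $u\in I^d$, and write $\Lambda(U)=\bigcup_{u\in U\cap I^d}\Lambda(u)$. We call $\Lambda$ an *$(L,\delta,\eta)$-list map* if:

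- its graph $\{(u,v):v\in\Lambda(u)\}$ is closed;
- whenever $\operatorname{diam}U\le\eta$, the set $\Lambda(U)$ is covered by at most $L$ sets of diameter at most $\delta$.

An index $c$ is a *leader* of $\mathbf x$ if $x_j\in\Lambda(x_c)$ for all $j\ne c$.

Intuitively, a leader holds a short list of candidate locations for all the other points. The next proposition shows that an encoder of order three either locates the input or guarantees a leader.

**Proposition 7.** *Let $n\ge2$ and $R\ge1$ be integers, and put $h=\lceil\log_2n\rceil$ and $L=\lfloor2nd/R\rfloor^h$. For every $\delta>0$ there are a number $\eta>0$, an $(L,\delta,\eta)$-list map, and a map $\Phi^0$ of order $3$ with at most $hRn^2$ coordinates, with the following property. If $\mathbf x$ has no leader, then $\Phi^0(\mathbf x')=\Phi^0(\mathbf x)$ implies $\|\mathbf x-\mathbf x'\|\le\delta$.*

Note that $L$ does not depend on $\delta$. We will take $R$ to be a small multiple of $d$, so that $L$ is also bounded independently of $d$.

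## 6 Searching with Ratios

Once a leader is fixed, the other points behave like letters from a finite alphabet. In this section, we show that a ratio of two functions of low order can perform a binary search on the resulting word.

Let $\Sigma$ be a finite alphabet and let $y,p\in\Sigma^\nu$.

**Definition 8 (First difference).** If $y\ne p$, we set $\operatorname{fd}(y,p)=(j,y_j)$, where $j$ is the first position at which the two words differ. If $y=p$, we set $\operatorname{fd}(y,p)=\top$.

The first difference determines how $y$ compares with $p$ in the lexicographic order, *whichever* order is chosen on $\Sigma$. A single comparison needs only order one. For example, as $\tau\downarrow0$,
$$\frac{\sum_j\tau^j\,\mathbf 1[y_j<p_j]}{\sum_j\tau^j\,\mathbf 1[y_j\ne p_j]+\tau^{\nu+1}}\longrightarrow\mathbf 1[y<p].$$
Multiplying denominators would handle $m$ comparisons at order $m$. The next proposition needs only order about $\log_2m$, which is the source of the factor $2^{-k}$.

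**Proposition 9.** *Let $P,Y\subseteq\Sigma^\nu$ with $|P|\le2^D-1$, and let $G:Y\to\mathbb R^3$. Partition $Y$ according to the tuple $(\operatorname{fd}(y,p))_{p\in P}$, and suppose that $G$ agrees on each part with a function of order $1$. For every $\gamma>0$ there are a vector function $A$ of order $D+1$ and a positive scalar function $B$ of order $D$ such that $\|A/B-G\|<\gamma$ on $Y$.*

## 7 A Matching Upper Bound

It remains to resolve the target on inputs that have a leader. We cover the domain of the leader by slightly more than $d$ shifted grids. When the leader enters a cell, we switch on the code of that cell for one candidate word at a time. At any moment, at most one word per grid is in transition, and for that word the encoder reports an approximate value of the target. By Proposition 9, five latent coordinates can serve $2^{k-2}-1$ grids at once.

**Proposition 10.** *Let $3\le k<n$ and $L\ge1$ be integers, and put $m=2^{k-2}-1$ and $E=\lfloor d/m\rfloor+L^2+1$. For every $f\in C(\mathcal X)$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. For every $\eta>0$, every $(L,\delta,\eta)$-list map and every $c\in[n]$, there is a map $\Phi^c\in V_k^{5E}$ such that*
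$$c\text{ is a leader of }\mathbf x\ \text{ and }\ \Phi^c(\mathbf x')=\Phi^c(\mathbf x)\quad\Longrightarrow\quad|f(\mathbf x)-f(\mathbf x')|<\varepsilon .$$

**Theorem 11 (Upper bound).** *If $1\le k<n$ and $d\ge d_0(n,k)$, then $N_{\rm ind}(n,d,k)\le32\,nd/2^k$.*

*Proof.* For $k\le5$ the identity map suffices, so let $k\ge6$. Take $R=\lfloor d/(2^khn)\rfloor\ge d/(2^{k+1}hn)$ in Proposition 7. Then $2nd/R\le2^{k+2}hn^2\le2^kn^4$, and hence
$$1\le L^2\le(2^kn^4)^{2h}\le\frac{d}{2^kn^4}.$$

Given $f$ and $\varepsilon$, take $\delta$ from Proposition 10. Decrease it, if necessary, until $f$ differs by less than $\varepsilon$ on inputs at distance at most $\delta$. Apply Proposition 7, and then Proposition 10 for each $c$. The concatenation $(\Phi^0,\Phi^1,\dots,\Phi^n)$ has order $k$ and $\varepsilon$-resolves $f$. Its dimension is at most
$$hRn^2+\frac{20\,nd}{2^k-4}+5n(L^2+1)\le(1+22+1)\frac{nd}{2^k}.$$
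Lemma 2 supplies the decoder. ∎

Combining Theorems 4 and 11 gives the last row of Table 1.

**Corollary 12.** *If $n\ge2k$ and $d\ge d_0(n,k)$, then*
$$\frac14\cdot\frac{nd}{2^k}\le N_{\rm ind}(n,d,k)\le32\cdot\frac{nd}{2^k}.$$

## 8 Conclusions & Future Work

We have shown that Janossy pooling of any fixed arity needs a latent dimension proportional to the total input dimension. For indexed pooling of high-dimensional points with $n\ge2k$, we have also determined the proportionality factor as $\Theta(2^{-k})$.

We have not determined the dependence on $k$ in the other cases. Theorem 11 reserves latent coordinates for each possible leader, so it does not apply to shared encoders on untagged points. It also needs $d\ge2^{O((k+\log n)\log n)}$, a threshold that we have not optimized. For $n<2k$, our two bounds differ by a factor of order $n/(n-k)$.

Finally, our encoders operate at very fine numerical scales. The lower bound holds regardless of precision. It would be useful to know how much of the upper bound survives when the Lipschitz constants of the encoder and decoder are restricted.

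## Appendix A. Proofs

### Proof of Lemma 2

The set of pairs with $|f(\mathbf x)-f(\mathbf x')|\ge\varepsilon$ is compact, and $\Phi(\mathbf x)-\Phi(\mathbf x')$ does not vanish on it. Hence there is a $\gamma>0$ such that $\|\Phi(\mathbf x)-\Phi(\mathbf x')\|\le\gamma$ implies $|f(\mathbf x)-f(\mathbf x')|<\varepsilon$. Every continuous map within $\gamma/2$ of $\Phi$ therefore $\varepsilon$-resolves $f$.

Cover $\Phi(K)$ by finitely many open balls of radius $\gamma$, with centres $\Phi(\mathbf x^{(a)})$. Choose nonnegative continuous functions $\pi_a$ on $\mathbb R^N$ that are supported in these balls and sum to one on $\Phi(K)$. Then $\rho=\sum_af(\mathbf x^{(a)})\pi_a$ has the required property. ∎

### Proof of Lemma 3

For $U\subseteq[k]$, put $s_U=\prod_{i\in U}s_i$ and $H_U(w)=2^{-k}\sum_ss_UH(sw)$. Then $H=\sum_UH_U$ and $H_U(sw)=s_UH_U(w)$. By assumption, $H_\emptyset=0$.

Let $\xi_i$ be the tautological line bundle of the $i$-th factor of $\prod_i\mathbb{RP}^{m_i}$, pulled back to the product. The functions $H_U$ with $U\ne\emptyset$ form a section of
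$$\bigoplus_{U\ne\emptyset}\Big(\bigotimes_{i\in U}\xi_i\Big)^{\oplus N}.$$
By the Whitney product formula, the top Stiefel–Whitney class of this bundle is
$$\prod_{U\ne\emptyset}\Big(\sum_{i\in U}t_i\Big)^N\ \in\ \mathbb F_2[t_1,\dots,t_k]\big/\big(t_1^{m_1+1},\dots,t_k^{m_k+1}\big).$$
Order monomials lexicographically with $t_k>\dots>t_1$. Exactly $2^{i-1}$ sets $U$ have maximum $i$, so the leading monomial of the product is $\prod_it_i^{m_i}$. This monomial is nonzero in the quotient, and so the class is nonzero.

A bundle with a nowhere-zero section has zero top Stiefel–Whitney class (Milnor and Stasheff, 1974, §4). Thus the $H_U$ have a common zero, which is a zero of $H$. ∎

### Proof of Theorem 4

The case $N=0$ is trivial, so let $N\ge1$. Put $m_i=2^{i-1}N$ for $i\in[k]$, and $m_0=\sum_{i=1}^km_i=(2^k-1)N$. Then $Z$ maps $W$ to $S^{m_0}$.

Storing $m_i+1$ scalars takes $\lfloor m_i/d\rfloor+1$ points. Since $2m_0<d(n-k)$,
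$$\sum_{i=0}^k\big(\lfloor m_i/d\rfloor+1\big)\le k+1+\lfloor2m_0/d\rfloor\le n.$$
We can therefore store $z,w_1,\dots,w_k$ in disjoint blocks of points. To do so, fix pairwise disjoint closed cubes $C_1,\dots,C_n\subseteq I^d$, identify each affinely with $[-1,1]^d$, and keep point $j$ in $C_j$. Unused coordinates are held constant.

The sets $\{(Z(w),w):w\in W\}$ and $\{(-Z(w),w):w\in W\}$ are compact and disjoint. Let $\mathcal A_+$ and $\mathcal A_-$ be their orbits under permutations of the points. These are still disjoint, because the cubes $C_j$ are. The function
$$f=\frac{\operatorname{dist}(\cdot,\mathcal A_-)-\operatorname{dist}(\cdot,\mathcal A_+)}{\operatorname{dist}(\cdot,\mathcal A_-)+\operatorname{dist}(\cdot,\mathcal A_+)}$$
is invariant and Lipschitz, takes values in $[-1,1]$, and equals $\pm1$ on $\mathcal A_\pm$.

Let $\Phi\in V_k^N$ and $H(w)=\Phi(Z(w),w)-\Phi(-Z(w),w)$. Since $Z(sw)=s_1\cdots s_kZ(w)$,
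$$H(sw)=s_1\cdots s_k\sum_{s_0=\pm1}s_0\,\Phi(s_0Z(w),sw).$$
Equation (1) gives $\sum_sH(sw)=0$, so $H$ has a zero by Lemma 3. Thus $\rho\circ\Phi$ takes the same value at an input where $f=1$ and at an input where $f=-1$. ∎

### Proof of Proposition 7

We construct levels $\ell=1,\dots,h$ in turn, starting from $\eta_0=\delta$.

**The encoder at level $\ell$.** Put $\delta_\ell=\eta_{\ell-1}/16$ and fix a finite $\delta_\ell$-net of $(I^d)^2$. Consider all triples $\alpha=(J,r,q)$, where $J\subseteq[n]$ has two elements, $r\in[R]$, and $q$ belongs to the net. Give each triple a grid $\Theta_\alpha=\theta_\alpha+\delta_\ell\mathbb Z$, with offsets $\theta_\alpha$ that are distinct modulo $\delta_\ell$. Choose $\eta_\ell>0$ such that distinct points of $\bigcup_\alpha\Theta_\alpha$ are more than $3\eta_\ell$ apart. In particular, $\eta_\ell<\delta_\ell$.

We attach three kinds of continuous functions to each $\alpha$.

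- The bump is $\beta_\alpha(t)=\max\{0,\eta_\ell-\operatorname{dist}(t,\Theta_\alpha)\}$.
- The window $\chi_\alpha:(I^d)^2\to[0,1]$ is a product over the $2d$ coordinates. For each coordinate of $q$, take an interval around it whose endpoints lie in $\Theta_\alpha$, at distance between $2\delta_\ell$ and $3\delta_\ell$ from it. The corresponding factor takes values in $[0,1]$ and equals the indicator of this interval outside the open $\eta_\ell$-neighbourhoods of its endpoints. Thus $\chi_\alpha=1$ within $\delta_\ell$ of $q$, and $\chi_\alpha>0$ only within $4\delta_\ell$ of $q$.
- The label $\lambda_{\alpha,i,e}:I\to\mathbb R$ is constant on each component of $\{t\in I:\beta_\alpha(t)=0\}$. The constants, over all choices of $\alpha$, $i$, $e$ and the component, are distinct powers of two.

For each $(J,r)$, we include in $\Phi^0$ the two functions
$$\mathrm{alarm}_{J,r}(\mathbf x)=\sum_q\chi_\alpha(x_J)\sum_{i,e}\beta_\alpha(x_{i,e}),\qquad
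\mathrm{code}_{J,r}(\mathbf x)=\sum_q\chi_\alpha(x_J)\sum_{i,e}\lambda_{\alpha,i,e}(x_{i,e}),$$
where $\alpha=(J,r,q)$. Both have order $3$. Over all levels, this gives $2hR\binom n2\le hRn^2$ coordinates.

**A zero alarm locates the input.** Suppose that $\mathrm{alarm}_{J,r}(\mathbf x)=0$. For every $q$ with $\chi_\alpha(x_J)>0$, all the values $\beta_\alpha(x_{i,e})$ vanish, and so $\chi_\alpha(x_J)=1$. At least one such $q$ exists, by the choice of the net. The code is therefore a nonempty sum of distinct powers of two. Its binary expansion identifies, for each coordinate $x_{i,e}$, an interval of length less than $\delta_\ell$ that contains it.

The same reasoning applies to any $\mathbf x'$ with the same alarm and code. Hence $\|\mathbf x-\mathbf x'\|\le\delta$. It remains to define $\Lambda$ so that $\mathbf x$ has a leader whenever all its alarms are positive.

**The lists.** We say that coordinate $e$ of $u\in I^d$ *votes* for a triple $\alpha$ of level $\ell$ if $\operatorname{dist}(u_e,\Theta_\alpha)\le\eta_\ell$. A coordinate votes for at most one triple per level. A vote for $(J,r,(q',q''))$ *supports* $v\in I^d$ if $v$ is within $4\delta_\ell$ of $q'$ or $q''$. Let $\Lambda_\ell(u)$ be the set of points supported by the level-$\ell$ votes of at least $R/n$ coordinates of $u$. The graph of $\Lambda_\ell$ is closed.

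Let $\operatorname{diam}U\le\eta_\ell$. By the choice of $\eta_\ell$, each coordinate votes for at most one triple of level $\ell$ as $u$ ranges over $U$. There is therefore a multiset of at most $2d$ points such that every $v\in\Lambda_\ell(U)$ is within $4\delta_\ell$ of at least $R/n$ of them. A subset of $\Lambda_\ell(U)$ with pairwise distances greater than $8\delta_\ell$ consequently has at most $\lfloor2nd/R\rfloor$ elements. Taking a maximal such subset, we cover $\Lambda_\ell(U)$ by at most that many sets of diameter at most $16\delta_\ell=\eta_{\ell-1}$.

Set $\Lambda(u)=\Lambda_1(\Lambda_2(\cdots\Lambda_h(u)\cdots))$ and $\eta=\eta_h$. A composition of compact relations is compact. Applying the covering bound at each level shows that $\Lambda$ is an $(L,\delta,\eta)$-list map.

**The leader.** Suppose that all alarms are positive at $\mathbf x$, and fix $\ell$ and $J$. For each $r\in[R]$, some coordinate of $\mathbf x$ votes for a triple $(J,r,q)$ with $\|x_J-q\|\le4\delta_\ell$. These $R$ coordinates are distinct, so at least $R/n$ of them belong to one point $x_i$. Then $x_j\in\Lambda_\ell(x_i)$ for both $j\in J$.

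Start from $S_0=[n]$. Given $S_{\ell-1}$, cover it by $\lceil|S_{\ell-1}|/2\rceil$ pairs, and let $S_\ell$ consist of one such index $i$ for each pair. Then $S_h$ is a singleton $\{c\}$, and $x_j\in\Lambda(x_c)$ for all $j$. ∎

### Proof of Proposition 9

Order $\Sigma$ arbitrarily and sort $P$ lexicographically. A query $\operatorname{fd}(y,p)$ compares $y$ with $p$, so binary search ends after at most $D$ queries.

We claim that the answers determine $\operatorname{fd}(y,p)$ for all $p\in P$. This is clear if the search finds $y$ in $P$. Otherwise, it has queried the predecessor and the successor of $y$ in $P$, whenever they exist. One of these has the longest common prefix with $y$ among all words of $P$, say of length $j-1$. Its answer reveals $y_1,\dots,y_j$, and every word of $P$ differs from $y$ within these positions. This proves the claim.

It follows that $G$ is computed on $Y$ by a tree of first-difference queries, of depth at most $D$, with functions of order $1$ at the leaves. We label the leaves that $Y$ does not reach by zero. We now show by induction on the depth that the function computed by any such tree has the required approximation on all of $\Sigma^\nu$.

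For a leaf, take its function as $A$ and take $B=1$. Otherwise, let $p$ be the word queried at the root. For an outcome $o=(j,a)$ with $a\ne p_j$, put $j(o)=j$ and $e_o(y)=\mathbf 1[y_j=a]$. Also put $j(\top)=\nu+1$ and $e_\top=1$. The actual outcome is the unique $o$ that minimizes $j(o)$ subject to $e_o(y)=1$.

Let $A_o/B_o$ approximate the subtree at $o$ with error less than $\gamma$, and define
$$A=\sum_o\tau^{j(o)}e_oA_o,\qquad B=\sum_o\tau^{j(o)}e_oB_o .$$
Both orders increase by at most one, and $B>0$. As $\tau\downarrow0$, the ratio $A(y)/B(y)$ tends to $A_o(y)/B_o(y)$ for the actual outcome $o$. Since $\Sigma^\nu$ is finite, a sufficiently small $\tau$ works for all $y$. ∎

### Proof of Proposition 10

Choose $r_0>0$ such that $f$ differs by less than $\varepsilon/2$ on inputs at distance at most $r_0$. Put $r_b=4^{-b}r_0$ for $b\in[E]$, and $\delta=r_E/2$. Let $\Lambda$ be an $(L,\delta,\eta)$-list map. We write $\mathbf x=(z,y)$, where $z=x_c$ and $y=(x_j)_{j\ne c}$. We construct five coordinates for each $b\in[E]$, and call $b$ a *channel*.

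**Step 1: scales.** Call a subset of $I^d$ *$b$-clustered* if no distance between its points lies in $(r_b,2r_b]$. On such a set, being at distance at most $r_b$ is an equivalence relation. There are finitely many classes, each has diameter at most $r_b$, and points in different classes are more than $2r_b$ apart. Subsets of a $b$-clustered set are $b$-clustered.

If $\operatorname{diam}U\le\eta$, the distances within $\Lambda(U)$ lie in at most $L^2$ intervals of length $2\delta=r_E$. The intervals $(r_b,2r_b]$ are separated by gaps of length at least $2r_E$. Hence $\Lambda(U)$ is $b$-clustered for all but at most $L^2$ channels.

**Step 2: grids.** Put $\sigma=\min(\eta/4,r_0)$. For $a\in[mE]$, grid $a$ consists of the open cubes cut out by the hyperplanes $z_e\in\sigma(\mathbb Z+a/(mE))$. We keep only the cubes that meet $I^d$. The *core* of a cube consists of its points at distance at least $\sigma/(3mE)$ from its boundary. Each coordinate of $z$ is closer than this to the hyperplanes of at most one grid. Thus $z$ lies in a core in all but at most $d$ grids.

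Assign $m$ grids to each channel. For a cube $Q$, let $Q^+$ be its closed $\sigma$-neighbourhood, which contains every cube that meets $Q$. A cube $Q$ of channel $b$ is *admissible* if $\Lambda(Q^+)$ is $b$-clustered.

We claim that every $z\in I^d$ lies in the core of an admissible cube. At most $\lfloor d/m\rfloor$ channels have no core containing $z$. The ball of radius $2\sigma$ around $z$ has diameter at most $\eta$ and contains $Q^+$ for every $Q\ni z$. By Step 1, at most $L^2$ channels have an inadmissible cube containing $z$. The claim follows from the choice of $E$.

Let $K_b$ be the set of inputs such that $z$ lies in the core of an admissible cube of channel $b$, and $x_j\in\Lambda(z)$ for all $j\ne c$. The compact sets $K_b$ cover all inputs with leader $c$. Each $K_b$ is defined by closed conditions on $z$ and on the pairs $(z,x_j)$. Summing the corresponding distance functions gives a function $v_b$ of order $2$ whose zero set is $K_b$. We discard channels with $K_b=\emptyset$, and fix one of the remaining channels.

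**Step 3: a resolving map on $K_b$.** For an admissible cube $Q$ of this channel, let $\Sigma_Q$ be the set of classes of $\Lambda(Q)$, in any order. Order the words $T_Q=\Sigma_Q^{[n]\setminus\{c\}}$ lexicographically, reading the positions in increasing order, and rank them from $1$ to $|T_Q|$.

An input $\mathbf x\in K_b$ with $z\in Q$ has a word $t_Q(\mathbf x)\in T_Q$, which lists the classes of the points of $y$. This word is locally constant in $\mathbf x$. Two inputs with the same cube and word are at distance at most $r_0$. For each pair $(Q,t)$ that occurs, let $f_{Q,t}$ be the value of $f$ at one such input.

Choose a continuous function $\omega_Q$ with values in $[0,1]$ that equals $1$ on the core of $Q$ and has compact support in $Q$. For $z\in Q$, define
$$w_Q(\mathbf x)=\min\Big\{1,\ \max\big\{0,\ |T_Q|\,\omega_Q(z)-\operatorname{rank}t_Q(\mathbf x)+1\big\}\Big\}.$$
This weight is $0$ where $\omega_Q=0$ and $1$ where $\omega_Q=1$. Assign distinct powers of two $\kappa(Q,j,a)$ to all triples with $j\ne c$ and $a\in\Sigma_Q$. Writing $t=t_Q(\mathbf x)$ in each summand, set
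$$F(\mathbf x)=\sum_{Q\ni z}\Big(w_Q(1-w_Q),\ \ w_Q(1-w_Q)f_{Q,t},\ \ w_Q\sum_{j\ne c}\kappa(Q,j,t_j)\Big).$$
The sum runs over the admissible cubes of the channel. Each summand is continuous on $\{z\in Q\}$ and vanishes off the support of $\omega_Q$, so $F$ is continuous on $K_b$.

Suppose that $F(\mathbf x)=F(\mathbf x')$ with $\mathbf x,\mathbf x'\in K_b$. There are two cases.

- If $F_1>0$, then $F_2/F_1$ is an average of numbers within less than $\varepsilon/2$ of $f(\mathbf x)$. The same holds for $\mathbf x'$.
- If $F_1=0$, then all weights are $0$ or $1$ at both inputs. At least one weight is $1$, because $z$ lies in a core. The binary expansion of $F_3$ shows that $\mathbf x$ and $\mathbf x'$ share a cube and a word.

In both cases $|f(\mathbf x)-f(\mathbf x')|<\varepsilon$. By Lemma 2, there is a $\gamma>0$ such that every continuous map within $\gamma$ of $F$ also $\varepsilon$-resolves $f$ on $K_b$.

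**Step 4: approximation for fixed $z$.** Fix $z$ in the projection of $K_b$. Let $Q_1,\dots,Q_{m'}$ be the admissible cubes of the channel that contain $z$, so that $1\le m'\le m$. Let $\Sigma$ be the set of classes of $\Lambda(Q_1^+)$. Since $Q_a\subseteq Q_1^+$, inclusion of classes identifies each $\Sigma_{Q_a}$ with a subset of $\Sigma$. For $(z,y)\in K_b$, all the words $t_{Q_a}(z,y)$ then coincide with a single word $\bar y$ over $\Sigma$.

Let $p_a\in T_{Q_a}$ be the word of rank $\max\{1,\lceil|T_{Q_a}|\,\omega_{Q_a}(z)\rceil\}$. The weight $w_{Q_a}$ equals $1$ on words that precede $p_a$ in $T_{Q_a}$, and $0$ on words that follow it. Therefore $\operatorname{fd}(\bar y,p_a)$ determines $w_{Q_a}$. When $0<w_{Q_a}<1$, we have $\bar y=p_a$, so it also determines $f_{Q_a,\bar y}$. Once all these first differences are fixed, $F_1$ and $F_2$ are constant and $F_3$ has order $1$ in $\bar y$.

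Apply Proposition 9 with $D=k-2$. The indicator of a class $a\in\Sigma$ extends to the continuous function $\max\{0,1-\operatorname{dist}(\cdot,a)/r_b\}$ on $I^d$, so functions of $\bar y$ extend to functions of $y$ of the same order. We obtain $A_z(y)$ and $B_z(y)$ of order $k-1$ such that
$$\|A_z(y)-F(z',y)B_z(y)\|<\gamma B_z(y)\tag{2}$$
for all $(z',y)\in K_b$ with $z'=z$.

**Step 5: gluing.** The subset of $K_b$ on which (2) fails is compact, and its projection does not contain $z$. Hence (2) holds for all $(z',y)\in K_b$ with $z'$ in some open neighbourhood of $z$. Cover the projection of $K_b$ by finitely many of these neighbourhoods, around points $z_a$. Choose nonnegative continuous functions $\pi_a$ that are supported in them and sum to one on the projection. Set
$$A(\mathbf x)=\sum_a\pi_a(z)A_{z_a}(y),\qquad B(\mathbf x)=\sum_a\pi_a(z)B_{z_a}(y).$$
These functions have order $k$. Averaging (2) gives $\|A-FB\|<\gamma B$ on $K_b$. In particular, $B>0$ on $K_b$, and $A/B$ $\varepsilon$-resolves $f$ there.

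The five coordinates of channel $b$ are $(v_b,A,B)$, and $\Phi^c$ is their concatenation over all channels. If $c$ is a leader of $\mathbf x$, then $\mathbf x\in K_b$ for some $b$. If also $\Phi^c(\mathbf x')=\Phi^c(\mathbf x)$, then $v_b(\mathbf x')=0$, so $\mathbf x'\in K_b$. The ratio $A/B$ agrees at the two inputs, and therefore $|f(\mathbf x)-f(\mathbf x')|<\varepsilon$. ∎
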